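# AN EXPLICIT SOLUTION OF THE GAMMA TWO-ARMED BANDIT PROBLEM WITH ONE ARM KNOWN FOR EVERY REAL SHAPE PARAMETER

Claude

*Autonomous unpublished manuscript*

Two arms yield gamma distributed rewards with a common shape $m$. The rate of one arm is 1, the rate $u$ of the other is unknown, and the expected sum of $n$ rewards is to be maximized. Hamada solved this problem explicitly for an integer $m$ and a gamma prior distribution, and left the case of non-integer $m$ open. Here it is solved for every real $m>0$.

For a gamma prior with shape $\alpha>1$, each critical value is the root of a convergent series whose coefficients are given by a recursion free of integrals. The series terminates if and only if $m$ is an integer. A bound on the truncation error shows that, for fixed $m$ and $\alpha$, the critical value is obtained within $\varepsilon$ by $O(n^5\log^2(n/\varepsilon))$ operations of exact real arithmetic. For an arbitrary prior under which $1/u$ has a finite mean, the same recursion gives the optimal strategy and its value in terms of single integrals with respect to the prior.

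*Key words:* Bandit problem. Dynamic programming. Optimal stopping. Gamma distribution. Critical value. Moment recursion.

## 1. Introduction

Let $a_0$ and $a_1$ be two arms whose rewards have gamma distributions with a known shape $m>0$ and with rates 1 and $u$, respectively. One arm is pulled at each of $n$ stages, the choice may depend on all earlier rewards, and the expected total reward is to be maximized. Except in Section 5, the unknown $u$ has the prior density $w^\alpha u^{\alpha-1}e^{-wu}/\Gamma(\alpha)$ with $w>0$ and $\alpha>1$. A reward $z$ from $a_1$ then changes $(w,\alpha)$ into $(w+z,\alpha+m)$. For an integer $m$, a pull is equivalent to a batch of $m$ exponential observations.

The reduction of a problem with one arm known to a stopping problem goes back to Bradt, Johnson and Karlin [2]; see also Berry and Fristedt [1]. For one-parameter exponential families, Burnetas and Katehakis [3] studied the optimal strategy and its behavior for long horizons, and Yu [9] proved convexity and monotonicity properties under conjugate priors. Numerical methods for the related indices are described by Edwards [4] and Lattimore [8].

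The closest work is Hamada [5]. He showed that $a_1$ should be pulled when $w$ is at least a critical value $r_{n,m}(\alpha)$. For integer $m$, his Theorems 3 and 4 give the maximum expected reward explicitly and identify $r_{n,m}(\alpha)$ as the root of

$$-1+w/(\alpha-1)+w^\alpha p(w)=0,$$

where $p$ is a recursively determined polynomial of degree $m-1$. The proof integrates out the $m$ exponential observations one at a time. For non-integer $m$ he noted the difficulty of the problem and proposed a linear interpolation of critical values. We know of no later explicit solution of that case.

The restriction matters when rewards are lifetimes, since a fitted shape is seldom an integer, and a decreasing failure rate requires $m<1$. We remove it by working with the second derivative of the value function. Up to a power of $w$, this is a positive combination of finitely many measures, one for each critical value. The moments of these measures satisfy a finite recursion with nonnegative coefficients for every real $m>0$. The underlying identity (Lemma 3) is of the same kind as the one by which Lasserre [7] reduced the integral of a homogeneous function over a polytope to integrals over its faces. The positivity of the recursion keeps errors under control. Moreover, the recursion involves the prior only through the critical values, so conjugacy can be dropped as well.

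Section 2 contains the dynamic programming equations and the form of the optimal strategy. Section 3 gives the explicit solution (Theorem 2), and Section 4 bounds the error of truncating its series (Theorem 3). Section 5 treats an arbitrary prior (Theorem 4).

## 2. Formulation by dynamic programming

The facts of this section are essentially known from [2], [5] and [9]. We include proofs because we need them for real $m$ and with an explicit gap between consecutive critical values.

Write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Let $X$ and $Y_\alpha$ be independent gamma variables with rate 1 and shapes $m$ and $\alpha$. In the state $(w,\alpha)$, the next reward of $a_1$ is distributed as $wX/Y_\alpha$. Put

$$Q_\alpha f(w)=E f\bigl(w(1+X/Y_\alpha)\bigr).$$

The operator $Q_\alpha$ is positive, preserves constants, and maps $w/(\alpha+m-1)$ to $w/(\alpha-1)$. The maximum expected reward over $n$ stages satisfies $F_{0,m}=0$ and

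$$F_{n,m}(w,\alpha)=\max\Bigl\{m+F_{n-1,m}(w,\alpha),\ \frac{mw}{\alpha-1}+Q_\alpha F_{n-1,m}(\cdot,\alpha+m)(w)\Bigr\}.\tag{2.1}$$

Define $h_0=0$ and, for $w\ge0$,

$$h_n(w,\alpha)=\frac{w}{\alpha-1}-1+Q_\alpha h_{n-1}^+(\cdot,\alpha+m)(w).\tag{2.2}$$

**LEMMA 1.** *Let $m>0$, $\alpha>1$, $n\ge1$ and $\mu=w/(\alpha-1)$. Then*

(i) *$h_n$ is convex in $w$, $h_n-\mu$ is nondecreasing in $w$, and $\mu-1\le h_n\le n\mu-1$;*

(ii) *$h_n\le h_{n+1}$;*

(iii) *$h_n((\alpha-1)\mu,\alpha)$ is nonincreasing in $\alpha$ for fixed $\mu$.*

PROOF. Parts (i) and (ii) follow from (2.2) by induction. Part (iii) is an instance of the monotonicity in the prior weight due to Yu [9], and has the following direct proof. A pull of $a_1$ multiplies $\mu$ by

$$\xi_\alpha=1+\frac{XR_\alpha-m}{\alpha+m-1},\qquad R_\alpha=\frac{\alpha-1}{Y_\alpha}.$$

If $\alpha<\alpha'$, then $Y_\alpha$ is distributed as $Y_{\alpha'}$ times an independent beta variable. Hence $R_\alpha$ is distributed as $R_{\alpha'}$ times an independent variable of mean 1. By Jensen's inequality, $XR_{\alpha'}-m$ is smaller than $XR_\alpha-m$ in the convex order. Both have mean zero, and dividing by a larger constant decreases such a variable further in this order. Thus $\xi_{\alpha'}$ is smaller than $\xi_\alpha$ in the convex order, and (iii) follows by induction from (2.2) and the convexity of $h_{n-1}^+$. $\square$

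**THEOREM 1.** *For $m>0$, $\alpha>1$ and $n\ge1$,*

(i) *$F_{n,m}(w,\alpha)=mn+mh_n^+(w,\alpha)$;*

(ii) *$h_n(\cdot,\alpha)$ has a unique root $r_{n,m}(\alpha)$, which lies in $[(\alpha-1)/n,\alpha-1]$. It is optimal to pull $a_1$ if $w\ge r_{n,m}(\alpha)$, and otherwise to pull $a_0$ at all remaining stages;*

(iii) *$r_{n-1,m}(\alpha+m)-r_{n,m}(\alpha)\ge m/n$ for $n\ge2$.*

PROOF. If (i) holds for $n-1$, the two terms in (2.1) are $mn+mh_{n-1}^+(w,\alpha)$ and $mn+mh_n(w,\alpha)$. Since $h_{n-1}^+\le h_n^+$, this gives (i), and (ii) follows from Lemma 1(i). By Lemma 1(ii) and (iii),

$$\frac{r_{n-1,m}(\alpha+m)}{\alpha+m-1}\ge\frac{r_{n,m}(\alpha)}{\alpha-1}\ge\frac1n,$$

which implies (iii). $\square$

## 3. Calculation of critical values

We first derive three lemmas. For $t>0$, let $\kappa_t(z)=z^{t-1}/\Gamma(t)$ if $z>0$ and $\kappa_t(z)=0$ otherwise. For a finite positive measure $\varphi$ with compact support in $(0,\infty)$ and for $\beta>1$, put

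$$K\varphi(x)=\int\kappa_m(v-x)\,\varphi(dv),\qquad P_\beta\varphi(w)=\frac1{\Gamma(\beta)}\int(w-v)^+v^{\beta-2}\varphi(dv).$$

For a function $\psi\ge0$, we define $P_\beta\psi$ by using the measure $\psi(v)dv$ on $(0,\infty)$.

**LEMMA 2.** *$Q_\beta P_{\beta+m}\varphi=P_\beta K\varphi$.*

PROOF. The variable $(1+X/Y_\beta)^{-1}$ has the beta distribution with parameters $\beta$ and $m$. For the unit mass at $v$, the left hand side is therefore

$$\frac{v^{\beta+m-2}}{\Gamma(\beta)\Gamma(m)}\int_0^1(w-vy)^+y^{\beta-2}(1-y)^{m-1}dy=\frac1{\Gamma(\beta)}\int_0^v(w-x)^+x^{\beta-2}\kappa_m(v-x)\,dx.$$

Integration with respect to $\varphi(dv)$ completes the proof. $\square$

In Lemmas 3 and 4, $b_1>b_2>\cdots>0$ is an arbitrary finite sequence and $d_k=b_1-b_k$. Let $\rho_{k,k}$ be the unit mass at $b_k$, and for $l<k$ define

$$\rho_{k,l}(dx)=1_{\{x>b_k\}}K\rho_{k-1,l}(x)\,dx,\qquad A_{k,l}=(b_l-b_k)K\rho_{k-1,l}(b_k).\tag{3.1}$$

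Then $\rho_{k,l}$ is a nonzero finite measure on $[b_k,b_l]$, and $0<A_{k,l}<\infty$.

**LEMMA 3.** *For $l\le k$ and every continuously differentiable $f$ on $[b_k,\infty)$,*

$$\int\{(k-l)mf(x)+(x-b_l)f'(x)\}\,\rho_{k,l}(dx)=\sum_{p=l+1}^kA_{p,l}\int f\,d\rho_{k,p}.$$

PROOF. We fix $l$ and use induction on $k$. Both sides vanish for $k=l$. Let $k>l$, and for $v>b_k$ put

$$Lf(v)=\int_{b_k}^v\kappa_m(v-x)f(x)\,dx.$$

By Fubini's theorem, $\int f\,d\rho_{k,p}=\int Lf\,d\rho_{k-1,p}$ for $p<k$. We have the two expressions

$$Lf(v)=\int_0^{v-b_k}\kappa_m(z)f(v-z)\,dz=(v-b_k)^m\int_0^1\kappa_m(1-y)f(b_k+y(v-b_k))\,dy.$$

Thus $Lf$ is continuously differentiable on $(b_k,\infty)$, and differentiating each expression gives

$$(Lf)'(v)=\kappa_m(v-b_k)f(b_k)+L[f'](v),$$

$$(v-b_k)(Lf)'(v)=mLf(v)+L[(x-b_k)f'](v).$$

Subtract $b_l-b_k$ times the first equation from the second, and add $(k-1-l)mLf(v)$ to both sides. The result is

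$$(k-1-l)mLf(v)+(v-b_l)(Lf)'(v)=L[(k-l)mf+(x-b_l)f'](v)-(b_l-b_k)\kappa_m(v-b_k)f(b_k).$$

Now integrate with respect to $\rho_{k-1,l}$. By the inductive hypothesis applied to $Lf$, the left hand side becomes $\sum_{p=l+1}^{k-1}A_{p,l}\int f\,d\rho_{k,p}$. The right hand side becomes the left hand side of the lemma minus $A_{k,l}f(b_k)$. Since $f(b_k)=\int f\,d\rho_{k,k}$, the assertion follows. $\square$

Let $(x)_j=x(x+1)\cdots(x+j-1)$, with $(x)_0=1$ and $0^0=1$. Define the moments

$$M_{k,l}(j)=\int(b_1-x)^j\rho_{k,l}(dx)\quad(j\ge0),\qquad M_{k,l}(-1)=0.$$

**LEMMA 4.** *For $l<k$ and $j\ge0$,*

$$A_{k,l}=\frac{b_l-b_k}{\Gamma(m)}\sum_{i=0}^\infty\frac{(1-m)_i}{i!}\,d_k^{\,m-1-i}M_{k-1,l}(i),\tag{3.2}$$

$$M_{k,k}(j)=d_k^{\,j},\qquad M_{k,l}(j)=\frac{j\,d_lM_{k,l}(j-1)+\sum_{p=l+1}^kA_{p,l}M_{k,p}(j)}{(k-l)m+j}.\tag{3.3}$$

*Furthermore, for $0\le x<b_{k-1}$,*

$$K\rho_{k-1,l}(x)=\frac1{\Gamma(m)}\sum_{i,j\ge0}\frac{(1-m)_{i+j}}{i!\,j!}\,b_1^{m-1-i-j}M_{k-1,l}(j)\,x^i.\tag{3.4}$$

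*Both series converge absolutely, the second uniformly on compact subsets of $[0,b_{k-1})$.*

PROOF. Equation (3.3) is Lemma 3 with $f(x)=(b_1-x)^j$. For $b_{k-1}\le v\le b_1$, write

$$v-b_k=d_k\Bigl(1-\frac{b_1-v}{d_k}\Bigr),\qquad v-x=b_1\Bigl(1-\frac{x+(b_1-v)}{b_1}\Bigr).$$

The two fractions are nonnegative and at most $d_{k-1}/d_k<1$ and $1-(b_{k-1}-x)/b_1<1$, respectively. We may therefore insert them in $(1-z)^{m-1}=\sum_i(1-m)_iz^i/i!$ and integrate termwise with respect to $\rho_{k-1,l}(dv)$. This gives (3.2) and (3.4). $\square$

Equations (3.2) and (3.3) determine all the $A_{k,l}$ and $M_{k,l}(j)$ from the $b_k$. For each $k$, one first uses (3.2), and then (3.3) in the order $l=k,k-1,\dots,1$.

Now fix $n$, $m$ and $\alpha$, and for $1\le k\le n$ set

$$\alpha_k=\alpha+(n-k)m,\qquad b_k=r_{k,m}(\alpha_k),\qquad h_k(w)=h_k(w,\alpha_k).$$

These are all the critical values needed in the $n$-stage problem, and $b_n=r_{n,m}(\alpha)$. By Theorem 1 they are positive and strictly decreasing.

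**THEOREM 2.** *Let $m>0$ be real, $\alpha>1$ and $n\ge1$. Then $b_1=\alpha_1-1$. Put $c_1=\Gamma(\alpha_1)b_1^{1-\alpha_1}$ and $C_{1,i}=0$. Successively for $k=2,\dots,n$, with the moments given by (3.2) and (3.3), put*

$$C_{k,i}=\frac{1}{\Gamma(m)\Gamma(\alpha_k)(\alpha_k+i)(\alpha_k+i-1)}\sum_{j=0}^\infty\frac{(1-m)_{i+j}}{i!\,j!}\,b_1^{m-1-i-j}\sum_{l=1}^{k-1}c_lM_{k-1,l}(j)\tag{3.5}$$

*for $i\ge0$. Then*

$$h_k(w)=-1+\frac{w}{\alpha_k-1}+w^{\alpha_k}\sum_{i=0}^\infty C_{k,i}w^i\qquad(0\le w<b_{k-1}),\tag{3.6}$$

*the critical value $b_k$ is the unique root of (3.6) in this interval, and the next constant is*

$$c_k=\Gamma(\alpha_k)\,b_k^{2-\alpha_k}h_k'(b_k).\tag{3.7}$$

*The maximum expected reward is*

$$F_{n,m}(w,\alpha)=\begin{cases}nm,&0<w<b_n,\\[4pt] \dfrac{nmw}{\alpha-1}+m\displaystyle\sum_{k:\,b_k>w}\Bigl\{B_k(0)-\frac{B_k(1)}{\alpha_k-1}-\sum_{i=0}^\infty C_{k,i}B_k(\alpha_k+i)\Bigr\},&b_n\le w,\end{cases}\tag{3.8}$$

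*where $B_k(p)$ denotes the incomplete beta expression*

$$B_k(p)=\frac{\Gamma(\alpha_k)\,w^p}{\Gamma(\alpha)\Gamma(\alpha_k-\alpha)}\int_{w/b_k}^1y^{\alpha-p-1}(1-y)^{\alpha_k-\alpha-1}dy.$$

*All the series converge absolutely.*

PROOF. Put $\varphi_k=\sum_{l\le k}c_l\rho_{k,l}$, with $c_l$ given by (3.7) for $l\ge2$. We show by induction that $c_k$ is well defined and positive and that

$$h_k^+=P_{\alpha_k}\varphi_k.\tag{3.9}$$

For $k=1$, both sides equal $(w-b_1)^+/b_1$. If (3.9) holds for $k-1$, then (2.2) and Lemma 2 give

$$h_k(w)=-1+\frac w{\alpha_k-1}+P_{\alpha_k}K\varphi_{k-1}(w).\tag{3.10}$$

The function $x^{\alpha_k-2}K\varphi_{k-1}(x)/\Gamma(\alpha_k)$ is integrable on $(0,\infty)$. Hence $h_k'$ is absolutely continuous and positive, and this function is $h_k''$. Since $h_k$ is increasing and vanishes at $b_k$, Taylor's formula yields

$$h_k^+(w)=h_k'(b_k)(w-b_k)^++\int_{b_k}^\infty(w-x)^+h_k''(x)\,dx.$$

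The first term is $c_kP_{\alpha_k}\rho_{k,k}(w)$ by (3.7). The second is $\sum_{l<k}c_lP_{\alpha_k}\rho_{k,l}(w)$ by (3.1). This proves (3.9).

For $w<b_{k-1}$, insert (3.4) in (3.10) and use

$$\int_0^w(w-x)x^{\alpha_k+i-2}dx=\frac{w^{\alpha_k+i}}{(\alpha_k+i)(\alpha_k+i-1)}.$$

This gives (3.6) with the coefficients (3.5). By Theorem 1, $b_k$ is the only root of $h_k$ and lies below $b_{k-1}$.

It remains to prove (3.8) for $w\ge b_n$. We use the discrete form of the early exercise premium decomposition (cf. Jacka [6]). By (2.2),

$$k+h_k^+(w)=\frac{w}{\alpha_k-1}+h_k^-(w)+Q_{\alpha_k}(k-1+h_{k-1}^+)(w).$$

Let $W_k$ be $w$ plus the sum of $n-k$ rewards of $a_1$. Iteration gives

$$F_{n,m}(w,\alpha)=\frac{nmw}{\alpha-1}+m\sum_{k=1}^nE\,h_k^-(W_k).$$

The terms with $b_k\le w$ vanish because $W_k\ge w$. For the others, $w/W_k$ has the beta distribution with parameters $\alpha$ and $\alpha_k-\alpha$, so that $E[W_k^p;W_k<b_k]=B_k(p)$. For $k\ge2$, the series (3.6) converges absolutely and uniformly on $[0,b_k]$, and for $k=1$ the function $h_1$ is linear. Termwise integration gives (3.8). $\square$

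REMARKS. (i) If $m$ is an integer, then $(1-m)_i=0$ for $i\ge m$. All the sums are then finite, and (3.6) gives Hamada's equation for the critical value. In general, expanding $K\varphi_{k-1}$ at 0 shows that $C_{k,i}$ is a positive multiple of $(1-m)_i\int v^{m-1-i}\varphi_{k-1}(dv)$. For non-integer $m$ and $k\ge2$, no coefficient vanishes. Thus the polynomial form of [5] holds exactly for the integers.

(ii) For $n=\alpha=2$, the series can be summed, and $r_{2,m}(2)$ is the root in $(0,1)$ of

$$2w+\{1-w/(m+1)\}^{m+1}=2.$$

Table 1 illustrates Theorem 2. Its integer columns agree with the table in [5]. The interpolation proposed there would give about 0.816 and 0.712 for the middle column.

Table 1. Values of $r_{n,m}(2)$

| $n$ | $m=1$ | $m=3/2$ | $m=2$ |
|---|---|---|---|
| 2 | 0.8284 | 0.8130 | 0.8038 |
| 3 | 0.7279 | 0.7075 | 0.6958 |

## 4. Error of the truncated series

For non-integer $m$ the series must be truncated, and the error of each stage enters all later stages of the calculation. We show that it is amplified only polynomially in $n$. Let $n\ge2$ and

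$$\eta=\frac{m}{2nb_1},\qquad 0<\varepsilon\le\frac\eta2,\qquad\delta=\frac{\varepsilon}{32n^3},\qquad J=\Bigl\lceil\frac1\eta\Bigl(m\log\frac e\eta+\log\frac2\delta\Bigr)\Bigr\rceil.\tag{4.1}$$

Note that $\eta<1/4$, since $b_1>m$. The *truncated calculation*, whose quantities carry a hat, starts from $\hat b_1=b_1$ and $\hat c_1=c_1$. It follows Theorem 2 with two changes:

(a) Only the terms with $i\le J$ in (3.2) and with $i+j\le J$ in (3.5) are kept, so that (3.3) is needed only for $j\le J$.

(b) As $\hat b_k$ we take any point of $I_k=[0,\hat b_{k-1}-\eta b_1]$ at which $|\hat h_k|\le\delta$.

**LEMMA 5.** *Let $T(z)=\sum_{i\le J}(1-m)_iz^i/i!$. For $0\le z\le1-\eta$,*

$$e^{-\delta}\le T(z)/(1-z)^{m-1}\le e^\delta.$$

PROOF. We have $|(1-m)_i|/i!\le\prod_{p\le i}\max(1,m/p)\le e^m$. Hence the ratio differs from 1 by at most

$$e^mz^{J+1}(1-z)^{-m}\le(e/\eta)^me^{-\eta J}\le\delta/2.\qquad\square$$

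In the rest of this section, $\rho_{k,l}$ and $A_{k,l}$ denote the exact objects (3.1) formed from the *computed* sequence $\hat b_1,\hat b_2,\dots$.

**LEMMA 6.** *Suppose that the truncated calculation has produced $\hat b_1,\dots,\hat b_q>0$. For $l\le k\le q$, the numbers $\hat M_{k,l}(j)$, $j\le J$, are the moments of a measure $\hat\rho_{k,l}$ such that*

$$e^{-(k-l)\delta}\rho_{k,l}\le\hat\rho_{k,l}\le e^{(k-l)\delta}\rho_{k,l}.$$

PROOF. For $l<k$ and $t=(k-l)m$, define a positive linear operator $S_{k,l}$ on the finite measures on $[\hat b_k,\hat b_l]$ by

$$\int f\,d(S_{k,l}\nu)=\int\!\!\int_0^1y^{t-1}f(\hat b_l+y(x-\hat b_l))\,dy\,\nu(dx).$$

Integrating the derivative of $y^tf(\hat b_l+y(x-\hat b_l))$ over $0<y<1$ shows that

$$\int\{tf+(x-\hat b_l)f'\}\,d(S_{k,l}\nu)=\int f\,d\nu.$$

Therefore the measures defined by

$$\hat\rho_{k,k}=\rho_{k,k},\qquad\hat\rho_{k,l}=\sum_{p=l+1}^k\hat A_{p,l}S_{k,l}\hat\rho_{k,p}\tag{4.2}$$

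have moments satisfying (3.3) with $\hat A$ in place of $A$. These moments are the $\hat M_{k,l}(j)$. The same construction with $A$ gives back the $\rho_{k,l}$, by Lemma 4 and because a measure on a compact interval is determined by its moments.

We prove the asserted bounds, together with $e^{-(k-l)\delta}\le\hat A_{k,l}/A_{k,l}\le e^{(k-l)\delta}$ for $l<k$, by induction on $k-l$. There is nothing to prove for $k=l$. For $k>l$,

$$\hat A_{k,l}=\frac{\hat b_l-\hat b_k}{\Gamma(m)}\,\hat d_k^{\,m-1}\int T\Bigl(\frac{b_1-v}{\hat d_k}\Bigr)\hat\rho_{k-1,l}(dv).$$

By (b), the argument of $T$ lies between 0 and $\hat d_{k-1}/\hat d_k\le1-\eta$. Lemma 5 and the bounds for $\hat\rho_{k-1,l}$ give the bounds for $\hat A_{k,l}$. Each term of (4.2) is then within the factor $e^{(p-l)\delta}e^{(k-p)\delta}=e^{(k-l)\delta}$ of the corresponding exact term, which completes the induction. $\square$

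**THEOREM 3.** *Let $m>0$, $\alpha>1$ and $n\ge2$, and assume (4.1). At each stage a point as in (b) exists and can be found by bisection. For every choice of these points,*

$$|\hat b_k-r_{k,m}(\alpha_k)|\le\varepsilon(\alpha_k-1)\qquad(1\le k\le n).$$

*For fixed $m$ and $\alpha$, the calculation takes $O(n^5\log^2(n/\varepsilon))$ exact real operations, where an operation is an arithmetic operation, a comparison, or an evaluation of a power, a logarithm or the gamma function.*

PROOF. Put $\tau=4n^2\delta=\varepsilon/(8n)$, and at stage $k$ write $\mu=w/(\alpha_k-1)$. Define

$$\psi_k=\sum_{l\le k}\hat c_l\rho_{k,l},\qquad H_k=\mu-1+P_{\alpha_k}K\psi_{k-1}.$$

Let $k\ge2$. Suppose that the first $k-1$ stages have been completed with the asserted accuracy and with positive $\hat c_l$, and that

$$|H_k(w)-h_k(w)|\le2(k-1)\tau(1+\mu)\qquad(w\ge0).\tag{4.3}$$

This holds for $k=2$, since $H_2=h_2$.

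We first compare $\hat h_k$ with $H_k$. The function $H_k$ is increasing and convex, and $H_k\le(k+1)\mu$ by (4.3) and Lemma 1. Hence $H_k'\le2n/(\alpha_k-1)$. For positive $w\in I_k$,

$$\hat h_k''(w)=\frac{w^{\alpha_k-2}b_1^{m-1}}{\Gamma(\alpha_k)\Gamma(m)}\sum_{l<k}\hat c_l\int T\Bigl(\frac{w+b_1-v}{b_1}\Bigr)\hat\rho_{k-1,l}(dv),$$

and the argument of $T$ lies in $[0,1-\eta]$. By Lemmas 5 and 6, $e^{-n\delta}H_k''\le\hat h_k''\le e^{n\delta}H_k''$ there. The two functions have the same value and the same positive slope at 0, and $e^{n\delta}-1\le2n\delta$. Thus, on $I_k$,

$$\hat h_k'>0,\qquad|\hat h_k'-H_k'|\le\frac{\tau}{\alpha_k-1},\qquad|\hat h_k-H_k|\le\tau\mu.\tag{4.4}$$

Together with (4.3), this gives

$$|\hat h_k-h_k|\le\frac\varepsilon4(1+\mu)\quad\text{on }I_k.\tag{4.5}$$

Next we locate $\hat b_k$. By Theorem 1(iii), $b_{k-1}-b_k\ge2\eta b_1$. Also $\hat b_{k-1}\ge b_{k-1}-\varepsilon b_1$ and $2\varepsilon\le\eta$, so the point $w^*=b_k+\varepsilon(\alpha_k-1)$ belongs to $I_k$. Since $h_k'\ge1/(\alpha_k-1)$ and $b_k\le\alpha_k-1$, (4.5) gives

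$$\hat h_k(w^*)\ge\varepsilon-\frac\varepsilon4(2+\varepsilon)>0.$$

As $\hat h_k(0)=-1$ and $\hat h_k$ is increasing on $I_k$, bisection finds a point as in (b). For any such point, $x=|\hat b_k-b_k|/(\alpha_k-1)$ satisfies

$$x\le|h_k(\hat b_k)|\le\delta+\frac\varepsilon4(2+x),$$

whence $x\le\varepsilon$. Moreover $\hat b_k>0$, and $\hat c_k>0$ by (4.4).

To continue the induction, note that $|H_k(\hat b_k)|\le\delta+\tau(1+\varepsilon)\le2\tau$. Taylor's formula gives, as in the proof of Theorem 2,

$$P_{\alpha_k}\psi_k(w)=\{H_k(w)-H_k(\hat b_k)\}^++\{\hat h_k'(\hat b_k)-H_k'(\hat b_k)\}(w-\hat b_k)^+.$$

Hence $|P_{\alpha_k}\psi_k-H_k^+|\le2\tau+\tau\mu$, and by (4.3),

$$|P_{\alpha_k}\psi_k-h_k^+|\le2k\tau(1+\mu)\qquad(w\ge0).$$

If $k<n$, applying $Q_{\alpha_{k+1}}$ and Lemma 2 yields (4.3) for $k+1$.

Finally, on $I_k$ we have $\hat h_k'\le3n/(\alpha-1)$, so the bisection needs $O(\log(n/\varepsilon))$ evaluations, each of cost $O(J)$. The rest of a stage costs $O(n^2J+J^2)$. There are $n$ stages and $J=O(n^2\log(n/\varepsilon))$, which gives the stated bound. $\square$

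## 5. Applications to an arbitrary prior distribution

Let $u$ now have any prior distribution $\pi$ on $(0,\infty)$ with $\int u^{-1}\pi(du)<\infty$. We assume that both $(0,1)$ and $(1,\infty)$ have positive probability, since otherwise one arm is optimal throughout. After rewards of $a_1$ with sum $s$ and total shape $t$, the posterior $\pi_{s,t}(du)$ is proportional to $u^te^{-us}\pi(du)$. It is defined for $s>0$, $t\ge0$, and for $s=t=0$. In place of (2.2), put $D_0=0$ and

$$D_k(s,t)=\int\bigl\{u^{-1}-1+E\,D_{k-1}^+(s+X/u,\,t+m)\bigr\}\pi_{s,t}(du).\tag{5.1}$$

In this section we set

$$t_k=(n-k)m,\qquad b_k=\inf\{s>0:D_k(s,t_k)\ge0\}\quad(1\le k\le n),\qquad b_0=\infty.$$

The next lemma records the usual threshold structure (cf. [3]).

**LEMMA 7.** *For $1\le k\le n$, $D_k(s,t_k)$ is continuous and strictly increasing in $s$. There is $q\in\{0,\dots,n\}$ such that $\infty>b_1>\cdots>b_q>0$ and $b_k=0$ for $k>q$. It is optimal to pull $a_1$ as long as $s\ge b_k$, where $k$ is the number of remaining stages, and to pull $a_0$ from then on. The maximum expected reward is $mn+mD_n^+(0,0)$.*

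PROOF. By induction, $D_k$ is nondecreasing in $k\ge1$. The argument of Theorem 1 then shows that the value is $mk+mD_k^+$, and that it is optimal to pull $a_1$ until $D_k<0$. The recursion (5.1) is that of a stopping problem, and Wald's identity gives

$$D_k(s,t)=\sup_{1\le\sigma\le k}\int(u^{-1}-1)E_u[\sigma]\,\pi_{s,t}(du),\tag{5.2}$$

where $\sigma$ ranges over the stopping times of the future rewards of $a_1$. Thus

$$|D_k(s,t)-D_k(s',t)|\le k\int|u^{-1}-1|\,|\pi_{s,t}-\pi_{s',t}|(du).$$

Dominated convergence gives continuity in $s$, including at $s=0$ when $t=0$.

The nondegenerate distribution $\pi_{s,t}$ strictly decreases in $s$ and strictly increases in $t$ in the likelihood ratio order. Inductively, the integrand in (5.1) is strictly decreasing in $u$, nondecreasing in $s$ and nonincreasing in $t$. Hence $D_k$ is strictly increasing in $s$ and strictly decreasing in $t$.

Since $\pi((0,1))>0$, we have $D_1(s,t_1)>0$ for large $s$, so $b_1<\infty$. For $k\ge2$ and $s>0$,

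$$D_k(s,t_k)\ge D_{k-1}(s,t_k)>D_{k-1}(s,t_{k-1}).$$

Therefore $b_k\le b_{k-1}$, with strict inequality if $b_{k-1}>0$. $\square$

For $l\le k\le q$, let $d_k$, $\rho_{k,l}$ and $M_{k,l}(j)$ be formed from $b_1,\dots,b_k$ as in Section 3. The moments are again given by (3.2) and (3.3). Let $\Gamma(a,x)=\int_x^\infty y^{a-1}e^{-y}dy$ be the incomplete gamma function. Put $\Psi_0=0$, and successively for $k=1,\dots,q$, with $t>0$, $u>0$ and $s<b_k$, put

$$\nu_k(u)=1+\Psi_{k-1}(m,b_k,u),$$

$$\Psi_k(t,s,u)=\frac1{\Gamma(t)}\sum_{l=1}^k\nu_l(u)\,u^{(k-l)m}e^{ud_l}\sum_{j=0}^\infty\frac{(1-t)_j}{j!}\,M_{k,l}(j)\,u^j\,\Gamma\bigl(t-j,\,u(b_1-s)\bigr).\tag{5.3}$$

Since $\Psi_{k-1}$ involves only $b_1,\dots,b_{k-1}$, the following theorem determines the critical values one after another.

**THEOREM 4.** *Let $m>0$ be real and let $\pi$ be as above. The series (5.3) converges absolutely. For $1\le k\le n$ with $b_{k-1}>0$, the equation*

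$$\int(u^{-1}-1)\,u^{(n-k)m}e^{-us}\{1+\Psi_{k-1}(m,s,u)\}\,\pi(du)=0\tag{5.4}$$

*has at most one root $s$ in $(0,b_{k-1})$. If there is a root, it is $b_k$. If there is none, then $b_k=\cdots=b_n=0$. The maximum expected reward is $nm$ if $q=n$, and otherwise it is*

$$nm+m\int(u^{-1}-1)\bigl\{n-q+\Psi_q((n-q)m,0,u)\bigr\}\pi(du).\tag{5.5}$$

PROOF. Fix $u$, and let $Z_t$ be a gamma variable with shape $t$ and rate $u$. Suppose that $k$ stages remain and the current sum is $s$. Let $N_k(s,u)$ be the expected number of pulls of $a_1$ when it is pulled now and the rule of Lemma 7 is used afterwards. Put $V_k(s)=1_{\{s\ge b_k\}}N_k(s,u)$ and $V_0=0$. Then

$$N_k(s,u)=1+E\,V_{k-1}(s+Z_m).\tag{5.6}$$

We claim that, for $1\le k\le q$,

$$V_k(s)=\sum_{l=1}^kN_l(b_l,u)\,u^{(k-l)m}\int1_{\{v\le s\}}e^{-u(b_l-v)}\rho_{k,l}(dv).\tag{5.7}$$

This is clear for $k=1$. The substitution $x=v-z$ in the density of $Z_t$ gives

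$$e^{-u(b_l-v)}\Pr(v\le s+Z_t)=u^t\int_{-\infty}^s\kappa_t(v-x)e^{-u(b_l-x)}dx.$$

Hence (5.7) implies

$$E\,V_k(s+Z_t)=\sum_{l=1}^kN_l(b_l,u)\,u^{(k-l)m+t}\int_{-\infty}^se^{-u(b_l-x)}\int\kappa_t(v-x)\,\rho_{k,l}(dv)\,dx.\tag{5.8}$$

If $k<q$, take $t=m$ and use (5.6). For $s\ge b_{k+1}$, the difference $N_{k+1}(s,u)-N_{k+1}(b_{k+1},u)$ is the right hand side of (5.8) with $x$ restricted to $(b_{k+1},s]$. By (3.1), this is (5.7) for $k+1$, and the claim follows.

Now let $x\le s<b_k\le v\le b_1$. Then

$$\kappa_t(v-x)=\frac1{\Gamma(t)}\sum_{j=0}^\infty\frac{(1-t)_j}{j!}(b_1-v)^j(b_1-x)^{t-1-j}.$$

Since $(b_1-v)/(b_1-x)\le d_k/(b_1-s)<1$, the sum of the absolute values of the terms is at most a constant times $(b_1-x)^{t-1}$. We may therefore integrate termwise in (5.8). Using

$$\int_{-\infty}^se^{-u(b_l-x)}(b_1-x)^{t-1-j}dx=e^{ud_l}u^{j-t}\,\Gamma(t-j,u(b_1-s))$$

and (5.6), we obtain by induction on $k$ that

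$$N_k(b_k,u)=\nu_k(u),\qquad E\,V_k(s+Z_t)=\Psi_k(t,s,u)\quad(s<b_k).$$

The rule of Lemma 7 attains the supremum in (5.2), so

$$D_k(s,t_k)=\int(u^{-1}-1)N_k(s,u)\,\pi_{s,t_k}(du).$$

For $0<s<b_{k-1}$, this is a positive multiple of the left hand side of (5.4). The statements about the roots now follow from Lemma 7.

If $q=n$, the optimal rule pulls $a_0$ throughout. If $q<n$, it pulls $a_1$ at each of the first $n-q$ stages, so that $N_n(0,u)=n-q+E\,V_q(Z_{(n-q)m})$. This gives (5.5). $\square$

REMARK. For integer $m$, all the series used in Theorem 4 are finite sums. The theorem thus also extends the solution of the exponential problem under batch sampling in [5] to nonconjugate priors. The operation count of Theorem 3 is proved only for gamma priors.
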